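# FROM WEIGHTING TO ASSIMILATION: SHARP THRESHOLDS FOR SCALAR STALENESS WEIGHTS UNDER GAUSSIAN DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When delayed uploads observe a drifting state through different modalities, a server can discount each likelihood by a scalar or assimilate it at the time it describes. Recent work on federated latent world modeling argues for assimilation because a scalar cannot rotate the bias of an individual upload. That argument leaves open what is lost after pooling, and whether a bank of weightings would suffice. We answer both questions for a $d$-dimensional Gaussian random walk with linear–Gaussian uploads. The server keeps $m$ scalar-weighted sums of the uploaded information vectors and processes them arbitrarily. The weights may be signed and may depend on all ages and information matrices, but not on the uploaded values. Staying within a bounded factor of the Kalman error, in every direction and uniformly over instances, is possible **if and only if $m\ge d(d+1)/2$**. Losing nothing is possible **if and only if $m\ge d^2$**. When the age range times the total information is at most $\rho\ge1$, the worst-case factor is $\Theta(1+\rho/m^2)$ for $m<d/2$, and any fixed factor above one takes $\Theta(\min\{d^2,\sqrt\rho\})$ weightings.

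## 1 INTRODUCTION

A server in multimodal federated learning receives evidence of different ages, and each modality informs its own directions of the shared state. The usual response to delay is to multiply each contribution by a number and add. FedLWM (Anonymous, 2026) instead inserts each likelihood at its observation time in a smoother. Its justification, Proposition 2(i) of that paper, is that a positive scalar changes neither the direction of an upload's score bias nor the kernel of its curvature.

That proposition concerns a single upload and gives no lower bound on estimation error. The biases of different uploads might cancel, especially under signed weights. A server could also keep several weighted sums, one per time scale or modality, and combine them with matrices. The case for assimilation therefore depends on how many scalar weightings it takes to replace it.

We count them in the linear–Gaussian model with identity dynamics, where the information update of FedLWM is exact. No transition has to be learned in this model, so the whole loss comes from pooling evidence of different ages. The **price of weighting** is the largest ratio, over directions, between the best mean squared error obtainable from $m$ weighted sums and that obtainable from all uploads. Weights are tuned to the instance but do not depend on the observed values.

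**Contributions.** (i) **Bounded loss begins at exactly $d(d+1)/2$ weightings.** With one fewer, the worst-case price is infinite. At the threshold, an explicit scheme has price at most $30^d$, and loses at most a factor of 30 in geometric mean over principal directions. (ii) **Zero loss begins at exactly $d^2$.** (iii) **Finite information gives a square-root law.** If age range times total information is at most $\rho\ge1$, then $m$ age bins have price at most $1+\rho/(4m^2)$. For $m<d/2$, no weighting improves this worst case by more than a constant. Any fixed price above one takes $\Theta(\min\{d^2,\sqrt\rho\})$ weightings.

## 2 RELATED WORK

**Discounting Without a Trajectory.** Scalar discounts appear in asynchronous federated optimization (Xie et al., 2019), out-of-sequence filtering (Shulami & Sigalov, 2020), and banks of forgetting factors (Wang et al., 2026). Guo & Ljung (1995) analyze forgetting-factor and Kalman-type trackers under stochastic excitation. Zhao et al. (2021) show that the drift term of windowed least squares violates a constant bound assumed in earlier analyses. The amplification of drift behind their observation also drives our examples. These works study particular estimators. Our lower bounds, like the qualitative claim of Anonymous (2026) that they strengthen, concern every choice of weights.

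**Optimal Weights Under Correlated Errors.** Exact processing of delayed measurements is classical (Bar-Shalom, 2002). The closest work on optimal weights is Dette et al. (2016). Their Lemma 2.1, which they trace to Näther (1985), shows that signed weights reproduce the best linear unbiased estimator in one-parameter regression with correlated errors. For several parameters they use matrix weights. The sufficiency half of our Theorem 2 is the same observation. We know of no earlier result on how many scalar weightings are necessary, or showing that fewer than $d^2$ guarantee bounded loss.

## 3 MOTIVATION

### 3.1 PROBLEM FORMULATION

The present state $x\in\mathbb R^d$ is unknown. The state at age $s\ge0$ is $z(s)=x+W(s)$, where $W$ is standard Brownian motion. At integer ages this is a Gaussian random walk, and all our lower bounds use integer ages. Any positive-definite drift covariance reduces to this case by a change of coordinates.

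An *instance* is a finite list $(\tau_k,J_k)_{k\in[K]}$ of ages $\tau_k\ge0$ and information matrices $J_k\succeq0$ with $\sum_kJ_k\succ0$. Upload $k$ is the information vector

$$\eta_k=J_kz(\tau_k)+J_k^{1/2}\xi_k, \tag{1}$$

where the $\xi_k\sim\mathcal N(0,I)$ are independent of each other and of $W$. The pair $(J_k,\eta_k)$ is the likelihood increment in Eq. 6 of Anonymous (2026).

A *weighting* $\omega\in\mathbb R^K$ produces the aggregate $\sum_k\omega_k\eta_k$. The server knows the instance, chooses $m\ge1$ weightings, and then observes only their aggregates. Only their span $\Omega\subseteq\mathbb R^K$ matters. Let $\Lambda_\Omega$ be the Fisher information of the aggregates about $x$, and let $\Lambda_\star$ be that of all uploads. Thus $\Lambda_\star^{-1}$ is the Kalman covariance under a flat prior.

The *price* of $\Omega$ is the least $R$ with $\Lambda_\star\preceq R\Lambda_\Omega$, and is infinite if $\Lambda_\Omega$ is singular. The minimax mean squared error for $c\cdot x$ over all estimators based on the aggregates is $c^\top\Lambda_\Omega^{-1}c$ (Lemma 1), so the price accounts for arbitrary post-processing. Define

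$$\Pi(m,d,\rho)=\sup\Big\{\inf_{\dim\Omega\le m}\operatorname{price}(\Omega)\ :\ \big(\max_k\tau_k-\min_k\tau_k\big)\sum_k\|J_k\|\le\rho\Big\}, \tag{2}$$

where the supremum is over instances in dimension $d$. The value $\rho=\infty$ removes the constraint.

### 3.2 THE CORE FAILURE: DRIFT LEAKAGE

Split the state as $(v,w)\in\mathbb R^q\times\mathbb R^p$. Take couplings $\Delta_k\in\mathbb R^{q\times p}$ with $\Delta_k\Delta_k^\top=I$, ages $\tau_k=k-1$, and

$$z^\top J_kz=\big|\sqrt\lambda\,v-\sqrt\varepsilon\,\Delta_kw\big|^2+\varepsilon|\Delta_kw|^2,\qquad 0<\varepsilon\ll\lambda. \tag{3}$$

Every upload measures $v$ sharply and $w$ weakly. On its own, upload $k$ gives a reading of $\Delta_kw$ that is unaffected by $v$. Pooled uploads, however, disagree about $v$ because it has drifted. A pooled fit attributes this disagreement to $w$, magnified by about $\sqrt{\lambda/\varepsilon}$. Lemma 3 quantifies the effect for all weights.

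### 3.3 TWO OBSTACLES: MANY COUPLINGS, MANY TIME SCALES

**Many Couplings.** To cancel the leakage, the weights must represent the entries of $\Delta_k$. There can be order $d^2$ mutually orthogonal couplings, and each weighting captures about one.

**Many Time Scales.** Suppose the $j$th coordinate is informed by much older evidence than the preceding ones. Their drift can then leak into it, so it appears to need $j$ weightings: one for the signal and $j-1$ for cancellation. This suggests the count $1+\dots+d$. The work is to show that sharing weightings between coordinates cannot reduce this count, and that no instance needs more.

## 4 TWO WEIGHTING SCHEMES

### 4.1 AGE BINS

Discard uploads with $J_k=0$ and sort the rest by age. If all ages agree, use equal weights. Otherwise draw a staircase from $(0,0)$ to $(1,1)$. Its horizontal coordinate is age, rescaled to $[0,1]$, and upload $k$ is a vertical segment of height $\|J_k\|/\sum_l\|J_l\|$. Cut the staircase into $m$ arcs of length $2/m$. The weight $\omega_{bk}$ is the fraction of segment $k$ lying in arc $b$.

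### 4.2 FROZEN-PATH WEIGHTINGS

This scheme builds $d$ scalar statistics in turn. At step $i$, let $N$ be the subspace, of codimension $i-1$, on which the means of the earlier statistics vanish. We solve a smoothing problem in which $N$ is not allowed to drift, and truncate it at the age where that simplification begins to matter.

A *cutoff* consists of $t\ge0$ and $\theta\in[0,1]$. Put $\theta_k=1,\theta,0$ according as $\tau_k<t$, $\tau_k=t$, $\tau_k>t$. For paths $h,h'$ on $[0,t]$, define

$$\langle h,h'\rangle=\int_0^t\dot h\cdot\dot h'+\sum_{\tau_k\le t}\theta_k\,h(\tau_k)^\top J_kh'(\tau_k). \tag{4}$$

For $y\in N$, let $h_y$ minimize $\langle h,h\rangle$ subject to $h(0)=y$ and $\dot h\in N^\perp$. The minimum $B(y)$ is a quadratic form on $N$. Choose the cutoff so that $t\,\lambda_{\max}(B)=1$, let $u\in N$ be a unit top eigenvector, and set

$$S=\sum_{\tau_k\le t}\theta_k\,h_u(\tau_k)\cdot\eta_k. \tag{5}$$

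**Proposition 1 (One New Direction from $i$ Weightings).** *For every subspace $N\ne0$ of codimension $i-1$, such a cutoff exists. The statistic $S$ is a linear function of $i$ aggregates. Writing its mean as $\ell\cdot x$,*

$$(\ell\cdot u)^2\ \ge\ \tfrac1{30}\operatorname{Var}(S)\;u^\top\Lambda_\star u\ >\ 0 .$$

## 5 THEORETICAL ANALYSIS

All statements concern the model of Section 3.1. Proofs are in Appendices B and C.

**Theorem 1 (Threshold for Bounded Loss).** *$\Pi(m,d,\infty)<\infty$ if and only if $m\ge d(d+1)/2$. With $d(d+1)/2$ frozen-path weightings, every instance satisfies $\det\Lambda_\star\le30^d\det\Lambda_\Omega$ and has price at most $30^d$. With fewer weightings, the price is unbounded even over instances with all $J_k\succ0$.*

**Theorem 2 (Threshold for Zero Loss).** *$\Pi(m,d,\infty)=1$ if and only if $m\ge d^2$.*

In the plane, for example, two weightings can be arbitrarily bad, three are always within a constant, and four are exact.

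**Theorem 3 (Price Under Finite Information).** *Let $0<\rho<\infty$.*

*(i) Age bins give $\Pi(m,d,\rho)\le1+\rho/(4m^2)$.*

*(ii) If $d\ge2m+1$, then $\Pi(m,d,\rho)\ge\rho/(128m^2)$.*

*(iii) For every integer $1\le K\le d^2/16$, $\ \Pi(m,d,\rho)\ge\big(2m/K+16K^2/\rho\big)^{-1}$.*

For a single weighting, the case discussed by Anonymous (2026), part (ii) needs only two uploads in three dimensions, one round apart. The price then grows linearly with their information.

**Corollary 1 (Number of Weightings).** *For $R>1$ and $0<\rho<\infty$, the least $m$ with $\Pi(m,d,\rho)\le R$ satisfies*

$$\min\Big\{\frac{d^2}{80R},\frac{\sqrt\rho}{29R^{3/2}}\Big\}<m\le\min\Big\{d^2,\Big\lceil\sqrt{\tfrac{\rho}{4(R-1)}}\Big\rceil\Big\}.$$

Thus, for a fixed target price, the cheaper of age binning and full matrix weighting is within a constant of the optimal count.

## 6 CONCLUSION

Under Gaussian random-walk drift, scalar weighting of likelihoods replaces assimilation with uniformly bounded loss only from $d(d+1)/2$ weightings onward, and without loss only from $d^2$. This supports the premise of FedLWM in a strong form. It also limits that premise: when $\rho$ is small, an unweighted sum is nearly optimal.

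These are worst-case results. They do not cover value-dependent weights, non-Gaussian likelihoods, or the averaging of model parameters. We have not optimized the factor $30^d$, nor determined the exact order of $\Pi$ throughout $d/2\le m<d^2$.

## A NOTATION

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $P_U$ for orthogonal projection onto $U$, and $e_j$ for standard basis vectors. A *path* is absolutely continuous with square-integrable derivative. The matrices $G_k$ in a statistic $\sum_kG_k\eta_k$ are its *gains*.

## B FORMAL ANALYSIS OF THE MODEL AND THE CORE FAILURE

Lemmas 1 and 2 are the standard Gauss–Markov and least-squares descriptions of Gaussian smoothing, adapted to aggregates.

**Lemma 1 (Gains).**

*(i) A statistic is a linear function of some $m$ aggregates exactly when it can be written with gains spanning a space of dimension at most $m$.*

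*(ii) The statistic $\sum_kG_k\eta_k$ has mean $\sum_kG_kJ_kx$ and covariance*

$$\sum_kG_kJ_kG_k^\top+\int_0^\infty T(s)T(s)^\top ds,\qquad T(s)=\sum_{\tau_k>s}G_kJ_k. \tag{6}$$

*(iii) An unbiased linear estimator of $x$ from the aggregates exists exactly when $\Lambda_\Omega\succ0$. Its least covariance is then $\Lambda_\Omega^{-1}$, and the minimax risk for $c\cdot x$ is $c^\top\Lambda_\Omega^{-1}c$.*

**Lemma 2 (Paths).** *Let $U$ consist of the tuples $(J_k^{1/2}g_k)_k$ for which every coordinate sequence of $(g_k)$ lies in $\Omega$. For a path $h$, put $Y_h=(J_k^{1/2}h(\tau_k))_k$. Then*

$$x^\top\Lambda_\Omega x=\min_{h(0)=x}\int|\dot h|^2+|P_UY_h|^2,\qquad x^\top\Lambda_\star x=\min_{h(0)=x}\int|\dot h|^2+|Y_h|^2. \tag{7}$$

*In particular, $\Lambda_\Omega\preceq\Lambda_\star$ and $\Lambda_\star\succ0$. If the second minimizer has $h(\tau_k)=\Phi_kx$, the optimal estimator from all uploads has gains $\Lambda_\star^{-1}\Phi_k^\top$.*

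*Proof of Lemmas 1 and 2.* Part (i) follows by writing $G_k=\sum_b\omega_{bk}C_b$. Part (ii) follows from $\sum_kG_kJ_kW(\tau_k)=\int T\,dW$.

Let $Y=(J_k^{1/2}z(\tau_k)+\xi_k)_k$, so that $\eta_k=J_k^{1/2}Y_k$. Observing the aggregates is linearly equivalent to observing

$$P_UY=Lx+H\beta+P_U\xi$$

for fixed linear maps $L,H$. Here $\beta$ is the standard Gaussian vector of normalized Brownian increments between consecutive ages, starting from age zero. Hence $\Lambda_\Omega=L^\top(I+HH^\top)^{-1}L$, and the Gauss–Markov theorem gives the linear claims in (iii). Under the prior $\mathcal N(0,aI)$, the Bayes risk is $c^\top(\Lambda_\Omega+I/a)^{-1}c$. Letting $a\to\infty$ gives minimaxity.

For every vector $y$,

$$y^\top(I+HH^\top)^{-1}y=\min_\beta|\beta|^2+|y+H\beta|^2,$$

and the minimizer satisfies $y+H\beta=(I+HH^\top)^{-1}y$. The least value of $\int|\dot h|^2$ over paths with normalized increments $\beta$ is $|\beta|^2$. Taking $y=Lx$ proves (7). For all uploads it also gives $(I+HH^\top)^{-1}Lx=(J_k^{1/2}\Phi_kx)_k$. The generalized least-squares estimator $\Lambda_\star^{-1}L^\top(I+HH^\top)^{-1}Y$ therefore has the stated gains. □

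**Lemma 3 (Leakage Inequality).** *In instance (3), consider an unbiased linear estimator of the present value of $w$ from $m$ aggregates, with mean squared error $\mathcal E$. There are matrices $Z_k,E_k\in\mathbb R^{p\times q}$, with the $Z_k$ in a subspace $\mathcal C$ of dimension at most $m$, such that*

$$\sum_k(Z_k-E_k)\Delta_k=I_p,\qquad \varepsilon\mathcal E\ge\frac12\sum_k|Z_k|^2+\frac\lambda{16}\sum_k|E_k|^2. \tag{8}$$

*Upload $k$ alone provides $\Delta_kw(\tau_k)$ with noise $\mathcal N(0,I/\varepsilon)$.*

*Proof.* Write the gains as $G_k=[X_k\ \ X_k']$, with blocks corresponding to $v$ and $w$. Put $Q_k=\sqrt\varepsilon X_k'\Delta_k^\top$ and $F_k=\sqrt\lambda X_k-Q_k$. Expanding (3) gives

$$G_kJ_k=\big[\sqrt\lambda F_k\ \ \ \sqrt\varepsilon(Q_k-F_k)\Delta_k\big],\qquad G_kJ_kG_k^\top=F_kF_k^\top+Q_kQ_k^\top.$$

Set $Z_k=\sqrt\varepsilon(F_k+Q_k)=\sqrt{\varepsilon\lambda}X_k$ and $E_k=2\sqrt\varepsilon F_k$. The $Z_k$ span at most $m$ dimensions, and unbiasedness gives the identity in (8). The first term of (6) has trace at least $\sum_k|Z_k|^2/(2\varepsilon)$.

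Let $T_k=\sqrt\lambda\sum_{l\ge k}F_l$. Then $T_{K+1}=0$, and $T_1=0$ by unbiasedness. The second term of (6) has trace at least

$$\sum_k|T_k|^2\ge\tfrac14\sum_k|T_k-T_{k+1}|^2=\frac{\lambda}{16\varepsilon}\sum_k|E_k|^2.$$

For the last claim, apply the gain $[\,I/\sqrt{\varepsilon\lambda}\ \ \ \Delta_k/\varepsilon\,]$ to $\eta_k$. It has $F_k=0$ and $Q_k=I/\sqrt\varepsilon$. □

## C PROOFS

### C.1 PRELIMINARIES

Let $\mathcal C\subseteq\mathbb R^{d\times d}$ be a subspace, and let $\mathcal C_j$ consist of the first $j$ columns of its members. A *section of level $j$* is a polynomial map $f:\mathbb R^{j-1}\to\mathbb R^d$ with $f(a)(a,1)^\top\in\mathcal C_j$ for all $a$. Let $\Gamma_j$ be the span of the values of all such sections.

The count in part (ii) below is a simple case of the sumset inequalities of Freiman and Ruzsa (see Ruzsa, 1994).

**Lemma 4 (Spaces with Many Rank-One Matrices).**

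*(i) For all but a fraction at most $d/n$ of the points $a\in[n]^{j-1}$, every $\gamma$ with $\gamma(a,1)^\top\in\mathcal C_j$ lies in $\Gamma_j$.*

*(ii) If there are linearly independent vectors $\bar\gamma_j\in\Gamma_j$, $j\in[d]$, then $\dim\mathcal C\ge d(d+1)/2$.*

*Proof.* (i) The condition on $\gamma$ has the form $A(a)\gamma=0$, with $A$ affine in $a$. Let $r\le d$ be the maximal rank of $A(a)$. Choose an $r\times r$ minor that is a nonzero polynomial, taking the constant 1 if $r=0$.

Cramer's rule gives $d-r$ polynomial vectors that form a basis of $\ker A(a)$ wherever this minor is nonzero. They lie in the kernel on a dense set, hence everywhere, so they are sections. A nonzero polynomial of degree at most $d$ vanishes on at most a fraction $d/n$ of the grid (Schwartz, 1980).

(ii) Put $V_j=\Gamma_j+\dots+\Gamma_d$ and $d_j=\dim V_j$. Then $d_{d+1}=0$, $d_1=d$, and $d_{j+1}\ge d-j$. Let $\mathcal D_j$ be $\mathcal C_j$ with each column reduced modulo $V_{j+1}$. Thus $\mathcal D_d=\mathcal C$ and $\mathcal D_0=0$. Deleting the last column and reducing modulo $V_j$ maps $\mathcal D_j$ onto $\mathcal D_{j-1}$. We bound the dimension of its kernel.

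Choose sections $f_1,\dots,f_s$ whose values span $\Gamma_j$, and let $F(a,b)=\sum_ib_if_i(a)$ modulo $V_{j+1}$. The kernel contains every $F(a,b)(a,1)^\top$.

The values of a vector-valued function span a space of the same dimension as its coordinate functions do. Hence the coordinates of $F$ span a polynomial space $\mathcal W$ of dimension $r=d_j-d_{j+1}$, and the kernel has dimension at least

$$\dim(\mathcal W+a_1\mathcal W+\dots+a_{j-1}\mathcal W).$$

Fix a monomial order. The space $\mathcal W$ has $r$ distinct leading monomials $\mu_1,\dots,\mu_r$. Every member of $\mu_h\{1,a_1,\dots,a_{j-1}\}$ is a leading monomial of the displayed sum. These $r$ sets have $j$ elements each. Any two share at most one element, because the quotient of two distinct members of $\{1,a_1,\dots,a_{j-1}\}$ determines both. Their union therefore has size at least

$$\sum_{h=0}^{r-1}(j-h)\ \ge\ \sum_{\nu=d_{j+1}}^{d_j-1}(d-\nu).$$

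Summing over $j$ gives $\dim\mathcal C\ge\sum_{\nu=0}^{d-1}(d-\nu)=d(d+1)/2$. □

### C.2 PROOF OF PROPOSITION 1

*The cutoff.* Minimizers are piecewise linear between ages, so $B$ is the value of a finite-dimensional strictly convex problem. It depends continuously on $(\theta_k)$ and not otherwise on $t$. Increase $t$ from zero, pausing at each upload age to raise $\theta$ from 0 to 1. Along this sweep, $t\lambda_{\max}(B)$ is continuous and starts at zero. Beyond the last age, (7) gives $B(y)\ge y^\top\Lambda_\star y$, so the product tends to infinity. It therefore equals 1 at some cutoff, necessarily with $t>0$.

*The number of weightings.* Write $h=h_u$. The gains of $S$ lie in $\operatorname{span}(u)+N^\perp$, which has dimension $i$. Apply Lemma 1(i).

*The mean.* All sums below run over $\tau_k\le t$. Let

$$\ell=\sum_k\theta_kJ_kh(\tau_k),\qquad T(s)=\sum_{\tau_k>s}\theta_kJ_kh(\tau_k).$$

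Let $\langle\cdot,\cdot\rangle_{>s}$ be (4) restricted to ages greater than $s$. For any path $\varphi$, writing $\varphi(\tau_k)$ as an integral of $\dot\varphi$ gives

$$\langle\varphi,h\rangle=\varphi(0)\cdot\ell+\int_0^t\dot\varphi\cdot(\dot h+T),\qquad
\langle\varphi,h\rangle_{>s}=\varphi(s)\cdot T(s)+\int_s^t\dot\varphi\cdot(\dot h+T). \tag{9}$$

By optimality, the first expression vanishes whenever $\varphi(0)=0$ and $\dot\varphi\in N^\perp$. Hence $P_{N^\perp}T=-\dot h$ almost everywhere. Both integrals in (9) then vanish for every $\varphi$ with $\dot\varphi\in N^\perp$. Taking $\varphi=h$ gives $\ell\cdot u=B(u)=1/t$.

*The variance.* Let $y\in N$ be a unit vector, and take $\varphi=h_y$ in the second identity. Since $h_y(s)-y\in N^\perp$,

$$y\cdot T(s)=\langle h_y,h\rangle_{>s}+(h_y(s)-y)\cdot\dot h(s).$$

By Cauchy–Schwarz, the first term is at most $\sqrt{B(y)B(u)}\le1/t$ in absolute value, and $|h_y(s)-y|\le\sqrt{tB(y)}\le1$. Thus $|P_NT(s)|\le1/t+|\dot h(s)|$, and $\int_0^t|P_NT|^2\le4/t$. Since $\theta_k^2\le\theta_k$, formula (6) gives

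$$\operatorname{Var}(S)\le B(u)+4/t=5/t.$$

The variance is positive, because $\ell\ne0$ forces the first term of (6) to be positive.

*Comparison with all uploads.* In (7), use the path equal to $(1-s/t)h(s)$ on $[0,t]$ and zero afterward. It vanishes at every upload with $\tau_k\ge t$. Its derivative on $[0,t]$ is $(1-s/t)\dot h-h/t$, and $|h(s)|^2=1+|h(s)-u|^2\le2$. By the triangle inequality,

$$\sqrt{u^\top\Lambda_\star u}\le\sqrt{B(u)}+\sqrt{2/t}<\sqrt{6/t}.$$

Therefore $\operatorname{Var}(S)\,u^\top\Lambda_\star u\le30/t^2=30(\ell\cdot u)^2$. □

### C.3 PROOF OF THEOREM 1

**Sufficiency.** For $i=1,\dots,d$, apply Proposition 1 to $N_i=\{\ell_1,\dots,\ell_{i-1}\}^\perp$, and rescale the resulting statistic $S_i$ to unit variance. Its mean vector $\ell_i$ is independent of the earlier ones, because $u_i\in N_i$ and $\ell_i\cdot u_i\ne0$. In total we use at most $1+\dots+d$ weightings.

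Let $L$ have rows $\ell_i^\top$. The unit vector along $\Lambda_\star^{1/2}u_i$ is orthogonal to the first $i-1$ rows of $L\Lambda_\star^{-1/2}$. Its squared inner product with row $i$ is at least $1/30$. Gram–Schmidt therefore gives $(\det L)^2\ge30^{-d}\det\Lambda_\star$.

The covariance $\Sigma$ of $(S_i)_i$ has unit diagonal, so $\det\Sigma\le1$. The estimator $L^{-1}(S_i)_i$ is unbiased, so $\Lambda_\Omega^{-1}\preceq L^{-1}\Sigma L^{-\top}$. This proves the determinant bound. The eigenvalues of $\Lambda_\star^{-1/2}\Lambda_\Omega\Lambda_\star^{-1/2}$ are at most 1, so each is at least $30^{-d}$.

**Necessity.** Fix $R\ge1$, and suppose every instance with all $J_k\succ0$ admits $m$ weightings of price at most $R$. We show that $m\ge d(d+1)/2$.

*Instances.* Fix an integer $n>8Rd^3$. Group $j\in[d]$ has $K_j=n^{j-1}$ uploads $k=(j,a)$, one for each $a\in[n]^{j-1}$. Define $\widetilde J_k\succ0$ by

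$$z^\top\widetilde J_kz=\frac1{K_j}\Big[\sum_{l<j}(z_l-a_lz_j)^2+z_j^2+\frac1n\sum_{l>j}z_l^2\Big]. \tag{10}$$

For an integer $M>2n^d$, give group $j$ the ages $M^{2j-1},2M^{2j-1},\dots,K_jM^{2j-1}$, in any order. Set $J_k=D^{-1}\widetilde J_kD^{-1}$, where $D=\operatorname{diag}(M,M^2,\dots,M^d)$.

We work with the state $D^{-1}z$ and the uploads $D\eta_k$, which does not change the price. The information matrices are now $\widetilde J_k$, independent of $M$. Coordinate $l$ drifts with variance $M^{-2l}$ per unit time, so the integrand in (6) becomes $TD^{-2}T^\top$.

*The benchmark.* The vector $c_k=(a,1,0,\dots,0)$ satisfies $\widetilde J_kc_k=e_j/K_j$. The sum of $c_k\cdot D\eta_k$ over group $j$ is therefore unbiased for coordinate $j$. Its noise variance is 1, and its drift variance is at most $K_j/M\le1$. These $d$ errors are independent, so $\Lambda_\star^{-1}\preceq2I$.

By assumption, for each $M$ there is thus an unbiased estimator whose gains span at most $m$ dimensions and whose covariance has trace at most $2Rd$.

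*Passing to a limit.* These gains are bounded as $M\to\infty$, since each $\widetilde J_k$ is fixed and positive definite. On each side of an upload $k$ in group $j$, the function $T$ is constant on an interval of length $M^{2j-1}/2$. For $l<j$, such an interval contributes at least $(M/2)|Te_l|^2$ to the trace. Hence the jump $G_k\widetilde J_ke_l$ tends to zero.

Take a convergent subsequence, and let $G_k$ now denote the limiting gains. They span a space $\mathcal C$ of dimension at most $m$, satisfy $\sum_kG_k\widetilde J_k=I$, and obey $G_k(e_l-a_le_j)=0$ for $l<j$.

Put $\gamma_k=G_ke_j$ for $k=(j,a)$. The first $j$ columns of $G_k$ are then $\gamma_k(a,1)^\top$. The noise bound and column $j$ of the unbiasedness identity become

$$\sum_j\frac1{K_j}\sum_{k\in\text{group }j}\Big(|\gamma_k|^2+\frac1n\sum_{l>j}|G_ke_l|^2\Big)\le2Rd, \tag{11}$$

$$e_j=\frac1{K_j}\sum_{k\in\text{group }j}\gamma_k+\sum_{i<j}\frac1{nK_i}\sum_{k\in\text{group }i}G_ke_j. \tag{12}$$

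*Counting.* Let $\bar\gamma_j$ be the first term on the right of (12), with the exceptional points of Lemma 4(i) omitted. Then $\bar\gamma_j\in\Gamma_j$. The omitted terms have total coefficient at most $d/n$, and so does the second term of (12). Cauchy–Schwarz and (11) bound the norm of each by $\sqrt{d/n}\sqrt{2Rd}$. Hence

$$\sum_j|\bar\gamma_j-e_j|^2\le 8Rd^3/n<1.$$

The $\bar\gamma_j$ are therefore linearly independent, and Lemma 4(ii) gives $m\ge d(d+1)/2$. □

### C.4 PROOF OF THEOREM 2

The optimal gains lie in $\mathbb R^{d\times d}$, so $d^2$ weightings suffice by Lemma 1(i).

For the converse, take $\tau_k=k$ and any symmetric matrices $A_k\succeq I$. Set $J_K=A_K$, and for $k<K$ set

$$J_k=A_k-(I+A_{k+1}^{-1})^{-1}\succ0.$$

The minimum over $y'$ of $|y'-y|^2+y'^\top Ay'$ is $y^\top(I+A^{-1})^{-1}y$, attained at $y'=(I+A)^{-1}y$. Backward induction in (7) thus gives $\Phi_k=(I+A_k)^{-1}\Phi_{k-1}$, with $\Phi_0=I$.

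Every positive-definite matrix is a positive multiple of $(I+A)^{-1}$ for some $A\succeq I$. Choose four consecutive factors proportional to $P',P,P^{-1},P'^{-1}$, with $P,P'\succ0$. Then $\Phi_k$ visits a multiple of $PP'$ and returns to a multiple of $I$.

Such products span $\mathbb R^{d\times d}$. Indeed, positive-definite matrices span the symmetric matrices, and $e_ie_j^\top=(e_ie_i^\top)(e_ie_j^\top+e_je_i^\top)$ for $i\ne j$. Concatenating $d^2$ blocks therefore yields an instance whose optimal gains $G_k^\star=\Lambda_\star^{-1}\Phi_k^\top$ span $\mathbb R^{d\times d}$.

For any unbiased gains, Gauss–Markov orthogonality and (6) bound the trace of the covariance below by

$$\operatorname{tr}\Lambda_\star^{-1}+\min_k\lambda_{\min}(J_k)\sum_k|G_k-G_k^\star|^2.$$

Tuples spanning fewer than $d^2$ dimensions form a closed set that excludes $(G_k^\star)$. On that set the last sum is bounded away from zero, so the price is bounded away from one. □

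### C.5 PROOF OF THEOREM 3 AND COROLLARY 1

*Part (i).* This is an adaptive piecewise-constant approximation in the manner of Birman & Solomjak (1967). If all ages agree, equal weights give $Y_h\in U$ for every path, and the price is one.

Otherwise, let arc $b$ cover the age interval $I_b$, and put $n_b=\sum_k\omega_{bk}\|J_k\|$. The horizontal and vertical extents of the arc sum to $2/m$, so their product is at most $1/m^2$. Thus $n_b|I_b|\le\rho/m^2$.

For a path $h$, let $c_b$ be its midpoint by arc length on $I_b$. For $s\in I_b$, we have $|h(s)-c_b|^2\le\frac14|I_b|\int_{I_b}|\dot h|^2$. The vectors $g_k=\sum_b\omega_{bk}c_b$ define an element of $U$. Since $\omega_{bk}\ge0$ and $\sum_b\omega_{bk}=1$, convexity gives

$$|Y_h|^2-|P_UY_h|^2\le\sum_k\|J_k\|\,|h(\tau_k)-g_k|^2\le\sum_{b,k}\omega_{bk}\|J_k\|\,|h(\tau_k)-c_b|^2\le\frac{\rho}{4m^2}\int|\dot h|^2.$$

The last step uses that the $I_b$ have disjoint interiors. Now compare the two minima in (7).

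*Setup for (ii) and (iii).* Use instance (3) with $\lambda=\rho/K^2$. Give any spare coordinates information $\lambda I$ in each upload. They form an independent block and do not affect the estimation of $w$. We have $\|J_k\|\le\lambda+2\varepsilon$ and age range $K-1$, so the constraint in (2) holds for all small $\varepsilon$. If the price is finite, it is at least the ratio between the least error $\mathcal E$ in Lemma 3 and the least error for $w$ from all uploads.

*Part (ii).* Take $K=p=2m$, $q=1$, and $\Delta_k=e_k^\top$. The identity in (8) forces $E_k=Z_k-e_k$. Therefore

$$\sum_k|E_k|^2\ge\sum_k|P_{\mathcal C^\perp}e_k|^2=K-\dim\mathcal C\ge m,$$

so $\mathcal E\ge\lambda m/(16\varepsilon)$. Reading each coordinate of $w$ from its own upload has error at most $K(1/\varepsilon+K)$. As $\varepsilon\to0$, the ratio of these bounds tends to $\lambda/32=\rho/(128m^2)$.

*Part (iii).* Let $p=q$ be the largest power of two not exceeding $d/2$. Then $p>d/4$, so $K\le p^2$. Choose the $\Delta_k$ to be distinct tensor products of

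$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

They are orthogonal matrices, have squared Frobenius norm $p$, and are mutually orthogonal in the Frobenius inner product. Applying Bessel's inequality to each member of an orthonormal basis of $\mathcal C$ gives $\sum_k|P_{\mathcal C}\Delta_k^\top|^2\le mp$.

Take the trace of the identity in (8) and apply Cauchy–Schwarz twice:

$$p\le\sqrt{mp}\Big(\sum_k|Z_k|^2\Big)^{1/2}+\sqrt{Kp}\Big(\sum_k|E_k|^2\Big)^{1/2}\le\sqrt{p\,(2m+16K/\lambda)\,\varepsilon\mathcal E}.$$

From all uploads, multiply reading $k$ by $\Delta_k^\top$ and average. The error is at most $p\big(1/(K\varepsilon)+K\big)$. Letting $\varepsilon\to0$ gives $\Pi\ge(2m/K+16/\lambda)^{-1}$, as claimed.

*Corollary 1.* The upper bound follows from Theorem 2 and part (i). Suppose $m$ is at most the stated lower bound, and put $K=\lfloor4Rm\rfloor+1$. Then $K\le5Rm\le d^2/16$, and

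$$\frac{2m}K<\frac1{2R},\qquad\frac{16K^2}\rho\le\frac{400}{841R}<\frac1{2R}.$$

Part (iii) gives $\Pi(m,d,\rho)>R$. □
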